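# Non-convex Learning beyond Bounded Gradients: The Minimax Population Rate under Local Privacy, and a $d^{1/3}$ Sample Bound without It

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how many samples are needed to make the *population* gradient small, when the sample losses are smooth and their gradients only have bounded variance. Consider $M$ possibly heterogeneous clients with $N$ records each, an untrusted server, and a model of dimension $d$. For $\epsilon\le1$ and $N$ at least polylogarithmic, we give a polynomial-time $(\epsilon,\delta)$-locally private algorithm whose learning error is $\tilde{\mathcal O}\big((\frac{\sqrt d}{\sqrt MN\epsilon})^{1/2}\big)$ with probability $0.999$, with no additional statistical term. A matching lower bound holds for all interactive protocols when $d\le MN^2\epsilon^2$ and $\delta\le\epsilon/(N\sqrt{Md})$.

Without privacy, a variant reaches error $\gamma$ from $\tilde{\mathcal O}(\min\{d^{1/3}\gamma^{-2},\gamma^{-3}\})$ i.i.d. records. This improves on the $\gamma^{-3}$ of single-pass variance reduction when $d\ll\gamma^{-3}$, and on the $d\gamma^{-2}$ of uniform convergence. We prove that this bound is optimal, up to logarithms, for estimating gradients along an adaptively chosen path. Its optimality for stationarity itself is left open.

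## 1 INTRODUCTION

In distributed learning, a server trains a model on records that remain with the clients, and the model is later used on new data. Suppose that client $i$ holds $N$ independent records from a distribution $P_i$. We consider the non-convex population problem

$$\min_{x\in\mathbb R^d}F(x):=\mathbb E_{z\sim P}f(x;z),\qquad P:=\frac1M\sum_{i=1}^MP_i. \tag{1}$$

The learning error of a model $x$ is $\|\nabla F(x)\|$. Since the server is not trusted, each client requires $(\epsilon,\delta)$-local differential privacy (LDP). Throughout,

$$n:=MN,\qquad \alpha:=\frac{\sqrt d}{\sqrt MN\epsilon}.$$

Most results in this setting concern the empirical version of (1). For Lipschitz losses, Lowy et al. (2023) obtain the empirical error $\tilde{\mathcal O}(\alpha^{2/3})$. If only the gradient variance is bounded, gradients are clipped, which creates a bias. Clipped private SGD then attains $\tilde{\mathcal O}(\alpha^{1/3})$ (Koloskova et al., 2023; Li et al., 2024). Huang, Zhang and Ling (2025), whose work is our starting point, improve this to $\tilde{\mathcal O}(\alpha^{2/5})$ by combining clipping with recursive momentum. Their algorithm uses each record many times, and its guarantee concerns the training set.

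There are two standard routes to a population guarantee. The first uses each record once. Without privacy, it gives the error $n^{-1/3}$ (Fang et al., 2018; Cutkosky and Orabona, 2019). With privacy, Lipschitz losses and a trusted server, it gives $\tilde{\mathcal O}(n^{-1/3}+(\frac{\sqrt d}{n\epsilon})^{1/2})$ (Arora et al., 2023). The second route is uniform convergence, which costs $\sqrt{d/n}$ (Mei et al., 2018). For Lipschitz losses and $d<n\epsilon$, Lowy et al. (2024) obtain better rates by warm-starting with the exponential mechanism. The lower bounds of Arjevani et al. (2023) and Chen et al. (2026) count oracle calls, so they leave room for using fewer distinct records.

Reusing records is the subject of adaptive data analysis (Dwork et al., 2015). Noise addition answers $k$ adaptive bounded queries with error $\tilde{\mathcal O}(k^{1/4}/\sqrt n)$ (Bassily et al., 2016), and Feldman and Steinke (2018) give a version that scales with the standard deviation. The lower bound of Steinke and Ullman (2015) is of order $\sqrt k/n$. Lyu and Talwar (2024) discuss this gap, and Gribelyuk et al. (2026) take it up for bounded queries to a central dataset. We claim no priority for that case. Here the range of a clipped gradient is far larger than its standard deviation, and no party may see all the records.

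**Contributions.** We propose **Re**weighted **Cli**pped **P**ath estimation, abbreviated as ReCliP. We assume smooth sample losses and bounded gradient variance.

**C1)** For $\epsilon\le1$ and $N=\Omega(\log^2(nd))$, ReCliP satisfies LDP and has population error $\tilde{\mathcal O}(\alpha^{1/2})$. For $\alpha\le1$ and $\delta\le\epsilon/(N\sqrt{Md})$, every LDP protocol has error $\Omega(\alpha^{1/2})$. This determines the minimax rate in that range up to logarithms. When $M=1$, it removes both the Lipschitz assumption and the term $n^{-1/3}$ from the bound of Arora et al. (2023).

**C2)** Without privacy and with i.i.d. records, ReCliP has error $\tilde{\mathcal O}(\min\{d^{1/6}n^{-1/2},n^{-1/3}\})$. Hence the single-pass rate is statistically suboptimal for $d\ll n$, even without a bound on the gradients.

**C3)** ReCliP estimates $\nabla F$ along an adaptively chosen path. For this task, we prove that the sample complexity at accuracy $\gamma$ is $\tilde\Theta(\min\{d^{1/3}\gamma^{-2},\gamma^{-3}\})$. At high accuracy, adaptivity therefore multiplies the sample size by $d^{1/3}$, whereas privacy multiplies it by at least $d^{1/2}$.

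**Notations.** We write $Pg$ for $\mathbb E_{z\sim P}g(z)$, $\|\cdot\|$ for the Euclidean norm, and $\mathrm{clip}_C$ for the projection onto the ball of radius $C$. The symbol $\tilde{\mathcal O}$ hides powers of logarithms of $n$, $d$, $1/\delta$ and the number of queries. The letters $c,c_0,c_1,\dots$ denote positive absolute constants.

## 2 PRELIMINARIES ON LDP

A protocol has finitely many turns. At each turn, one party sends a message that depends on its own data, its own randomness and the earlier messages.

**Definition 1** ($(\epsilon,\delta)$-LDP). *A protocol is $(\epsilon,\delta)$-LDP if, for every client and every strategy of the other parties, the transcripts $\Pi,\Pi'$ on two local datasets differing in one record satisfy $\Pr[\Pi\in\mathcal E]\le e^\epsilon\Pr[\Pi'\in\mathcal E]+\delta$ for all events $\mathcal E$.*

In this definition, the other parties may react to the client's messages.

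**Definition 2** ($\rho$-zCDP). *A protocol is $\rho$-zCDP if, in the same situation, the Rényi divergence of order $a$ between $\Pi$ and $\Pi'$ is at most $a\rho$ for all $a>1$.*

**Fact 1** (Bun and Steinke, 2016). *Adding $\mathcal N(0,s^2\mathbb I)$ to a statistic of sensitivity $D$ is $D^2/(2s^2)$-zCDP. The parameter $\rho$ adds up under adaptive composition. Moreover, $\rho$-zCDP implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-LDP.*

We write $\rho=\infty$ when no privacy is required.

## 3 ALGORITHM DEVELOPMENT

Let $L$ be the smoothness constant, $B$ a bound on the root mean square gradient, and $\gamma<B$ the target accuracy. ReCliP solves the following task.

**Definition 3** (Pathwise gradient estimation). *Let $T=\lceil B^2/\gamma^2\rceil$. An optimizer presents $x^0=0,x^1,\dots,x^{T-1}$ with $\|x^t-x^{t-1}\|\le\gamma/L$, and receives an answer $v^t$ after each point. It may know $P$, but it sees the records only through the answers. An estimator is $\gamma$-accurate if, for every distribution of $L$-smooth losses and every optimizer, the following holds with probability at least $0.999$:*

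$$\|v^t-\nabla F(x^t)\|\le\gamma\quad\text{for every }t\text{ such that }\max_{s\le t}P\|\nabla f(x^s;\cdot)\|^2\le B^2.$$

To solve (1), the server stops and outputs $x^t$ once $\|v^t\|\le3\gamma$. Otherwise it updates

$$x^{t+1}=x^t-\frac\gamma L\cdot\frac{v^t}{\|v^t\|}. \tag{2}$$

**Splitting the gradient.** Given a threshold $C$, write

$$\nabla f(x;z)=g(x;z)+r(x;z),\qquad g(x;z):=\mathrm{clip}_C(\nabla f(x;z)).$$

A time $t\ge1$ has *class* $j$ if $2^j$ is the largest power of two dividing $t$. Its *parent* is $t^-:=t-2^j$. Time $0$ forms a class of its own. At time $t$, we estimate the mean of

$$Q^t(z):=g(x^t;z)-g(x^{t^-};z),\qquad Q^0(z):=g(x^0;z). \tag{3}$$

Adding these estimates along the chain $t,t^-,\dots,0$ gives an estimate of $Pg(x^t;\cdot)$. Such trees of differences appear in Asi et al. (2021) and Arora et al. (2023). Each class has its own share of every client's records, and reuses that share for all its queries.

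- With privacy, we take $C=B^2/\gamma$ and discard the residual $r$.
- Without privacy, we take the smaller threshold $C=B^2/(\gamma d^{1/3})$. We estimate the residual from fresh records, using the same tree.

The residual is zero for most records, so its differences have small variance and need few fresh records. A smaller $C$ makes the clipped part cheaper and the residual more expensive. The factor $d^{1/3}$ balances the two costs.

**Reusing records by reweighting.** Each vector query is reduced to $d$ scalar queries (Lemma C.3), which are answered by Algorithm 1. The records are divided into levels. When two adjacent levels disagree on a query, both are reweighted to reduce the disagreement. Higher levels take part in geometrically fewer corrections, and the top level in none.

For $k$ queries with $|q|\le R$ and $Pq^2\le V^2$, and a failure probability $\beta\in(0,1/2)$, set

$$J=\lceil\log_2k\rceil+1,\quad N_0=\lfloor N/(J+1)\rfloor,\quad m=MN_0,\quad \ell=c_0\log(kn/\beta),$$

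$$\tau=100\,\ell^2\Big(\frac V{\sqrt{\beta m}}+\frac{R\sqrt k}m+\frac{R\sqrt k}{N_0\sqrt{M\rho}}\Big),\qquad b=\frac\tau{2\ell},\qquad\eta=\frac\tau{3V^2}, \tag{4}$$

where $c_0$ is large. The weight function is $w(u):=1-\max\{-1,\min\{1,u\}\}\in[0,2]$.

> **Algorithm 1** Reweighted holdouts
>
> **Initialization.** If $\tau\ge V$, answer $0$ to every query. Otherwise, each client splits its records into blocks $l=0,\dots,J$ of size $N_0$. Set $h_l\equiv0$ and $U=0$.
>
> **For each query $q$, perform the following sweep.**
> 1. For every $l$, each client sends the average of $w(h_l(z))q(z)$ over its block $l$, plus fresh noise $\mathcal N(0,16kR^2/(\rho N_0^2))$. The server averages over the clients to obtain $e_l$.
> 2. For $l=0,\dots,J-1$ and $\varsigma=\pm1$, in a fixed order, the server tests whether $\varsigma(e_l-e_{l+1})+b\Lambda>2\tau$. Each $\Lambda$ is a fresh standard logistic variable.
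> 3. At the first test that fires, update
> $$h_l\leftarrow h_l+\varsigma\eta q,\qquad h_{l+1}\leftarrow h_{l+1}-\varsigma\eta q/2,\qquad U\leftarrow U+2^l.$$
> If $U\ge k$, abort and answer $0$ from now on. Otherwise, repeat the sweep for $q$.
> 4. If no test fires, answer $e_0+\mathcal N(0,b^2)$.

The clients' noise protects the records from the server. The server's own noise limits overfitting. A client stores one scalar $h_l(z)$ per record.

The design borrows the comparison with a holdout from Dwork et al. (2015), the counting of corrections from Hardt and Rothblum (2010), and the reweighting of a sample from empirical likelihood (Owen, 1988). In the analysis, a record is charged only for tests that fire, as in Cohen and Lyu (2023). The charge is measured by an average KL divergence, as in Feldman and Steinke (2018).

## 4 ANALYSIS

We use the population versions of the assumptions of Huang et al. (2025).

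**Assumption 1** (Smoothness). *Every $f(\cdot;z)$ has an $L$-Lipschitz gradient.*

**Assumption 2** (Bounded variance and initial gap). *We have $P\|\nabla f(x;\cdot)-\nabla F(x)\|^2\le\sigma^2$ for all $x$, and $F(0)-\inf F\le\Delta$. The algorithm knows $L$ and a number $B$ with $\sigma^2+2L\Delta\le B^2$.*

**Lemma 1.** *Under Assumptions 1 and 2, iteration (2) with a $\gamma$-accurate estimator outputs $\hat x$ with $\|\nabla F(\hat x)\|\le4\gamma$, with probability at least $0.999$.*

We first state the lower bounds. We then analyze ReCliP without and with privacy noise. All proofs are in the appendices.

### 4.1 Lower Bounds

**Theorem 1** (Lower bound under LDP). *Let $\epsilon\le1$, $\alpha\le1$ and $\delta\le\epsilon/(N\sqrt{Md})$. For every $(\epsilon,\delta)$-LDP protocol, there is a problem satisfying Assumptions 1 and 2, with $P_1=\dots=P_M$, on which its output $\hat x$ satisfies*

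$$\Pr\big[\|\nabla F(\hat x)\|\ge B\sqrt\alpha/27\big]\ge1/178.$$

**Theorem 2** (Lower bound for pathwise estimation). *There is $c>0$ such that, if $d\ge1/c$ and $\gamma\le cB$, every $\gamma$-accurate estimator based on $n$ i.i.d. records needs*

$$n\ge c\min\Big\{\frac{d^{1/3}B^2}{\gamma^2},\ \frac{B^3}{\gamma^3}\Big\}.$$

*This holds without privacy, and even if the estimator sees the entire loss function of each of its records.*

The path in Theorem 2 is adversarial. The theorem does not exclude a better algorithm for (1) that benefits from choosing its own path.

### 4.2 Utility without DP Noise

The main tool is the following guarantee for Algorithm 1. We state it for every $\rho\in(0,\infty]$, with

$$\kappa:=\frac1n+\frac1{N\sqrt{M\rho}}.$$

**Lemma 2.** *Let $N\ge J+1$. Suppose that at most $k$ queries $q$ with $|q|\le R$ are chosen adaptively from the earlier answers. With probability at least $1-\beta$, every query that precedes the first one with $Pq^2>V^2$ receives an answer $a$ with*

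$$|a-Pq|\le3(J+1)\tau=\tilde{\mathcal O}\Big(\frac V{\sqrt{\beta n}}+R\sqrt k\,\kappa\Big).$$

The range $R$ and the factor $\sqrt k$ multiply $\kappa$, and not $n^{-1/2}$. This is what permits a large clipping threshold.

**Theorem 3** (Utility without privacy). *Given $n$ i.i.d. records, ReCliP with suitable parameters is $\gamma$-accurate for some*

$$\gamma=\tilde{\mathcal O}\Big(B\min\Big\{\frac{d^{1/6}}{\sqrt n},\ \frac1{n^{1/3}}\Big\}\Big).$$

*Under Assumptions 1 and 2, its learning error is therefore at most $4\gamma$ with probability at least $0.999$.*

Theorems 2 and 3 determine the sample complexity of pathwise estimation up to logarithms.

### 4.3 Utility-privacy Trade-off

**Theorem 4** (Utility-privacy trade-off). *Let $\epsilon\le1$, $\delta\le1/e$ and $N\ge c_1\log^2(2nd)$. With suitable parameters, ReCliP is $(\epsilon,\delta)$-LDP. Under Assumptions 1 and 2, for arbitrary $P_1,\dots,P_M$, its output satisfies*

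$$\|\nabla F(\hat x)\|\le\tilde{\mathcal O}\bigg(B\Big(\frac{\sqrt d}{\sqrt MN\epsilon}\Big)^{1/2}\bigg)$$

*with probability at least $0.999$.*

Since $1/178>0.001$, Theorem 1 shows that this rate is minimax optimal up to logarithms wherever both theorems apply. The hard problems in Theorem 1 are convex quadratics. Thus, at the scale $B$, non-convexity costs only logarithmic factors in private learning with bounded variance.

**Computation and communication.** Each client evaluates $\mathcal O(NT)$ gradients and sends $\tilde{\mathcal O}(dT)$ real numbers. The coordinates are processed one at a time, so there can be $\mathcal O(dT)$ rounds. We have not optimized these costs.

## 5 CONCLUSIONS

For smooth losses with bounded gradient variance, the minimax population error under LDP is $\tilde\Theta(B\sqrt\alpha)$ in the range covered by Theorems 1 and 4. Without privacy, $\tilde{\mathcal O}(d^{1/3}B^2/\gamma^2)$ i.i.d. records suffice for error $\gamma$. At high accuracy, the factor $d^{1/3}$ is necessary for pathwise estimation. We have not shown that it is necessary for finding a stationary point. The results are theoretical, and no experiments are reported.

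# Appendices

## A Notations in Appendices

Replacing $f(x;z)$ by $(L/B^2)f(Bx/L;z)$, we assume $B=L=1$. Then $\gamma<1$ and $T\le2\gamma^{-2}$. If a choice of parameters below gives $\gamma\ge1$, the answers $v^t=0$ and the output $\hat x=0$ already satisfy the claimed bounds.

In Algorithm 1, *level $l$* consists of block $l$ of all clients, and $\hat P_l$ is its empirical measure. The laws of its $m$ records average to $P$. *Edge $l$* refers to the tests that compare $e_l$ with $e_{l+1}$. Define

$$H(u):=\int_0^uw(s)\,ds.$$

The function $H$ is concave, its derivative is $1$-Lipschitz, and $H(u)\le u$. Maximizing at $u=1-\omega$ gives

$$H(u)-\omega u\le(1-\omega)^2/2\qquad\text{for all }u\in\mathbb R,\ \omega\in[0,2]. \tag{5}$$

## B Proofs for the lower bounds

### B.1 Proof of Theorem 1

We combine a sparse mixture (Barber and Duchi, 2014) with a Fisher information bound in the style of Cai et al. (2024).

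**The problems.** Let $p=\alpha$ and $\lambda=1/(2\sqrt{pd})$. For $\theta\in[-\frac12,\frac12]^d$, let $\xi\in\{\pm1\}^d$ have independent coordinates and mean $\theta$. A record is $z=\lambda\xi$ with probability $p$, and $z=0$ otherwise. Put $f(x;z)=\frac12\|x\|^2-\langle x,z\rangle$. Then $\nabla F(x)=x-\lambda p\theta$, and Assumption 2 holds with $\sigma^2=1/4$ and $\Delta=1/32$.

The score $S(z)$ of a record with respect to $\theta$ is zero when $z=0$. Given $z\ne0$, its coordinates are $\xi_a/(1+\theta_a\xi_a)$. They are independent and centered, are bounded by $2$, and have variance at most $4/3$.

**Information in the transcript.** Fix $\theta$. Let $S_i$ be the sum of the scores of client $i$, and put $Y_i=\mathbb E[S_i\mid\Pi]$ and $I_i=\mathbb E\|Y_i\|^2$. The score of $\Pi$ is $\sum_iY_i$.

Given any prefix of the transcript, the local datasets are independent, because the likelihood factors over the parties. Hence the martingale $\mathbb E[S_i\mid\text{prefix}]$ moves only when client $i$ speaks. These martingales are therefore orthogonal, and the trace of the Fisher information of $\Pi$ is $\sum_iI_i$.

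Fix a record $z$ of client $i$. Let $\nu$ be the law of $(\Pi,z)$, and let $\nu'$ be its law when the protocol uses an independent copy in place of $z$. Put $\zeta=(\nu-e^\epsilon\nu')_+$ and $\zeta'=(\nu'-e^\epsilon\nu)_+$. Then

$$|\nu-\nu'|\le(e^\epsilon-1)\nu'+\zeta+\zeta',\qquad\zeta\le\nu,\qquad\zeta'\le\nu'.$$

By LDP, each of $\zeta,\zeta'$ gives mass at most $p\delta$ to $\{z\neq0\}$.

Let $X=\langle Y_i(\Pi),S(z)\rangle$. Under $\nu'$, $X$ is centered and $\mathbb E_{\nu'}|X|\le p\sqrt{4I_i/3}$. Also $|X|\le2\sqrt d\,\|Y_i\|\mathbf 1\{z\ne0\}$. By the Cauchy–Schwarz inequality,

$$\mathbb E_\nu X\le\big(2\epsilon p\sqrt{4/3}+4\sqrt{dp\delta}\big)\sqrt{I_i}\le7\epsilon p\sqrt{I_i},$$

where we used $\delta\le\epsilon^2p/d$. The left sides sum to $I_i$ over the $N$ records of client $i$. Thus

$$\sum_iI_i\le49MN^2\epsilon^2p^2=49d.$$

**Conclusion.** Give the coordinates of $\theta$ independent priors with density $2\cos^2(\pi t)$, whose Fisher information is $4\pi^2$. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes squared error below by $d^2$ divided by the sum of the traces of the average information and the prior information. So every estimator satisfies

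$$\mathbb E\|\hat\theta-\theta\|^2\ge\frac{d^2}{49d+4\pi^2d}\ge\frac d{89}.$$

Take $\hat\theta$ to be the projection of $\hat x/(\lambda p)$ onto the cube. Since $\|\hat\theta-\theta\|^2\le d$, we have $\|\hat\theta-\theta\|^2\ge d/178$ with probability at least $1/178$. On this event, $\|\nabla F(\hat x)\|\ge\lambda p\sqrt{d/178}\ge\sqrt\alpha/27$. The same probability bound holds for some fixed $\theta$. $\square$

### B.2 Proof of Theorem 2

The optimizer identifies records from the answers, and then moves to points where those records are uninformative. This idea is due to Hardt and Ullman (2014) and Steinke and Ullman (2015).

Let $s=\lfloor c_2\min\{d^{1/3},1/\gamma\}\rfloor$, where $c_2$ is small. By taking $c$ small, we may assume that $s$ exceeds any given constant.

**The problems.** There are $s^3$ *users*. A *site* is a pair $(t,A)$, where $1\le t\le s$ and $A$ is a set of users. There are $s2^{s^3}\le2^d$ sites. By the volume bound, we can assign to them points $x_{t,A}$ of the unit ball with pairwise distances at least $1/2$.

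Independently at each site, draw

$$\theta\sim\mathcal N\Big(0,\frac{\mathbb I_d}{s^2d}\Big),\qquad\xi_u\sim\mathcal N\Big(0,\frac{\mathbb I_d}d\Big)\ \text{ for each user }u,$$

and put $y_u=(\theta+\xi_u)\mathbf 1\{u\notin A\}$. Let $\mathcal G$ be the event that, at every site, $0.9\le s\|\theta\|\le1.1$ and the matrix with columns $\xi_u$ has operator norm at most $2$. By Gaussian concentration, each site fails with probability $e^{-\Omega(d)}$. Hence $\Pr[\mathcal G]\ge0.99$ when $c_2$ is small. On $\mathcal G$, all $\|y_u\|\le3$.

Fix a smooth function $\chi$ with $\chi(0)=1$ that vanishes on $[1/16,\infty)$. Define

$$\phi_u(x)=\frac1{c_3}\sum_{(t,A)}\chi(\|x-x_{t,A}\|^2)\,\big\langle\mathrm{clip}_3(y_u^{t,A}),\,x-x_{t,A}\big\rangle.$$

The summands are supported on balls with disjoint interiors. So $\phi_u$ is $1$-Lipschitz and $1$-smooth for an absolute constant $c_3\ge1$.

Let $\sqrt p=20c_3s\gamma$, which is at most $1$ when $c_2$ is small. With probability $1-p$, a record has the zero loss. Otherwise, it has the loss $p^{-1}\phi_u(\sqrt p\,x)$ of a uniformly random user $u$. These losses are $1$-smooth, and $P\|\nabla f\|^2\le1$ everywhere. On $\mathcal G$,

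$$\nabla F(x_{t,A}/\sqrt p)=20s\gamma\,\bar y,\qquad \bar y:=s^{-3}\sum_uy_u. \tag{6}$$

**The optimizer.** It starts with zero scores and $A_1=\varnothing$. In round $t=1,\dots,s$, it does the following.

1. It walks to $x_{t,A_t}/\sqrt p$.
2. It divides the answer there by $20s\gamma$ to obtain $a_t$, and lets $o_t$ be a unit vector in the direction of $a_t$.
3. It adds $\langle o_t,\xi_u\rangle$ to the score of every $u\notin A_t$, using the variables of the current site.
4. It lets $A_{t+1}$ be the set of users whose score exceeds $20\sqrt{s/d}$.

The walk takes at most $s(2/(\sqrt p\,\gamma)+1)<T$ steps.

**Three likely events.** Suppose that $np\le10^{-6}s^3$, and let $S$ be the set of users in the sample. By Markov's inequality, $|S|\le10^{-4}s^3$ with probability at least $0.99$.

Let $\mathcal F_t$ be generated by the sampled indices, the estimator's randomness, all $y_u$ with $u\in S$ at all sites, and all variables at sites with first index less than $t$. Both $A_t$ and $o_t$ are $\mathcal F_t$-measurable.

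For $u\notin S$, the score is a martingale of variance at most $s/d$. By Kolmogorov's inequality, it ever crosses the threshold with probability at most $1/400$. So with probability at least $0.99$, at most $s^3/4$ such users cross it. Together with the bound on $|S|$, this gives $|A_t|\le s^3/2$ for all $t$.

Put $m_t=|S\setminus A_t|$. Given $\mathcal F_t$, the vector $\theta$ at the current site is Gaussian, with mean and covariance

$$\mu_t=\frac1{s^2+m_t}\sum_{u\in S\setminus A_t}y_u,\qquad\frac{\mathbb I_d}{(s^2+m_t)d}.$$

The formula for $\mu_t$ gives

$$\sum_{u\in S\setminus A_t}\langle o_t,\xi_u\rangle=s^2\langle o_t,\theta\rangle+Z_t,\qquad Z_t:=(s^2+m_t)\langle o_t,\mu_t-\theta\rangle. \tag{7}$$

The $Z_t$ are martingale differences of variance $(s^2+m_t)/d\le1$. So $|\sum_tZ_t|\le10\sqrt s$ with probability at least $0.99$.

**Contradiction.** Assume that $\mathcal G$ and these three events hold, and that all answers have error at most $\gamma$. By (6), $\|a_t-\bar y\|\le1/(20s)$. The $\xi_u$ contribute a vector of norm at most $2s^{-3/2}\le1/(20s)$ to $\bar y$. Thus $a_t$ is within $0.1/s$ of $(1-|A_t|/s^3)\theta$, and

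$$\langle o_t,\theta\rangle\ge\|\theta\|-0.4/s\ge1/(2s).$$

By (7), the final scores of $S$ sum to at least $s^2/2-10\sqrt s\ge0.4s^2$.

On the other hand, suppose that $n_t$ users of $S$ cross the threshold in round $t$. By the operator norm bound, their increments in that round sum to at most $2\sqrt{n_t}$. Apart from these last increments, each score is at most $20\sqrt{s/d}$. Since $|S|\le d$, the total is at most

$$20|S|\sqrt{s/d}+2\sqrt{s|S|}\le22\sqrt{s|S|}\le0.22s^2.$$

This is a contradiction. So the estimator fails with probability at least $0.96$, on average over the problems and hence on some fixed problem. An accurate estimator therefore needs $n>10^{-6}s^3/p=\Omega(s/\gamma^2)$. $\square$

## C Auxiliary lemmas

**Proof of Lemma 1.** If $F(x)\le F(0)$, smoothness gives $\|\nabla F(x)\|^2\le2\Delta$. Hence $P\|\nabla f(x;\cdot)\|^2\le\sigma^2+2\Delta\le1$.

If $v^t$ has error at most $\gamma$ and $\|v^t\|>3\gamma$, then (2) gives

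$$F(x^{t+1})\le F(x^t)-\gamma(\|v^t\|-\gamma)+\gamma^2/2\le F(x^t)-3\gamma^2/2.$$

By induction, on the event in Definition 3 every iterate satisfies the moment bound and every answer is accurate. There are at most $2\Delta/(3\gamma^2)<T$ moves, and the last iterate has gradient norm at most $4\gamma$. $\square$

**Conventions for Lemma 2.** If $\tau\ge V$, the answer $0$ is accurate, so assume $\tau<V$. In the analysis, we replace every query with $Pq^2>V^2$ by the zero query. This does not change the run before the first such query. We also fix any independent randomness used to choose the queries.

Let $\Gamma$ be the sequence of all test outcomes and answers. It determines the queries and the functions $h_l$. A step of $\Gamma$ is *charged to level $l$* if it is a firing on edge $l-1$ or $l$, or if it is an answer and $l=0$.

Let $U_l$ count the firings on edge $l$. At the end of the run,

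$$U=\sum_l2^lU_l\le k-1+2^{J-1}\le3k.$$

There are at most $k$ firings and $k$ answers. Hence level $l$ is charged at most $\min\{2k,6k2^{-l}\}$ times.

Fix a record $z$ of level $l$, and let $z'$ be an independent copy. Let $\nu$ be the joint law of all records, $z'$, the clients' noise and $\Gamma$. Let $\nu'$ be their joint law when the algorithm uses $z'$ in place of $z$. Put

$$\omega:=\frac{d\nu'}{d\nu},\qquad W_l:=\sum_{\text{steps charged to }l}q^2.$$

**Lemma C.1.** *We have $\nu(\omega<1/2)\le e^{-\ell}$, $\nu'(\omega>2)\le e^{-\ell}$, and*

$$\mathrm{KL}(\nu\|\nu')\le\frac8{(mb)^2}\,\mathbb E_\nu\big[W_l(z)+W_l(z')\big].$$

*Proof.* Condition on the records, $z'$ and the clients' noise. Given the preceding steps, replacing $z$ by $z'$ shifts the log-odds of a test by some number $x$, or shifts the mean of an answer by $xb$. The shift is zero unless the step involves $e_l$. By (4),

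$$x^2\le\frac{8\,(q(z)^2+q(z')^2)}{(mb)^2},\qquad|x|\le\frac{4R}{mb}\le\frac{0.08}{\ell\sqrt k}. \tag{8}$$

Consider a test that fires with probability $\pi$ under $\nu$, and let $Y$ indicate that it fires. Its contribution to $-\log\omega$ is

$$D=-xY+\log\big(1+\pi(e^x-1)\big).$$

Thus $\mathbb ED\le\pi(e^x-1-x)\le\mathbb E[Yx^2]$.

Let $\lambda=3\ell$ and $y=\lambda(e^x-1)$. Then $|y|\le2\lambda|x|\le1/2$ and $y\le\lambda x+\lambda x^2$. It follows that $1-y\ge e^{-y-y^2}\ge e^{-\lambda x-5\lambda^2x^2}$, and so

$$\mathbb E\,e^{\lambda D-5\lambda^2Yx^2}\le e^{\pi y}(1-\pi y)\le1.$$

Both inequalities also hold for an answer, with $Y=1$. Indeed, in that case $D\sim\mathcal N(x^2/2,x^2)$.

Summing the first inequality over the steps and using (8) proves the KL bound. Also by (8), $5\lambda^2\sum Yx^2\le90(0.08)^2\le1$. Multiplying the second inequality over the steps then gives $\mathbb E_\nu\,\omega^{-\lambda}\le e$. Hence

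$$\nu(\omega<1/2)\le e\,2^{-3\ell}\le e^{-\ell}.$$

The other tail bound follows by exchanging $z$ and $z'$. $\square$

**Lemma C.2.** *Let $\varphi$ be a function determined by $\Gamma$, with $|\varphi|\le A$.*

*(i) If $\varphi\ge0$, then $\mathbb E\hat P_l\varphi\le2\,\mathbb EP\varphi+Ae^{-\ell}$.*

*(ii) In general,*

$$\mathbb E\big[\hat P_lH(\varphi)-P\varphi\big]\le\frac{432\,k\,2^{-l}V^2}{(mb)^2}+(A+1)e^{-\ell}.$$

*Proof.* Suppose that $z$ belongs to client $i$. Under $\nu'$, the sequence $\Gamma$ has its usual law and is independent of $z$. Therefore

$$\mathbb E_\nu[\omega\,\varphi(z)]=\mathbb EP_i\varphi.$$

For (i), split the expectation according to whether $\omega\ge1/2$, and average over the records of level $l$.

For (ii), use (5) on $\{\omega\le2\}$, and use $H(u)-\omega u\le\omega|u|$ on $\{\omega>2\}$. This gives

$$\mathbb E_\nu\big[H(\varphi(z))-\omega\varphi(z)\big]\le\tfrac12\mathbb E_\nu\big[(1-\omega)^2\mathbf 1\{\omega\le2\}\big]+Ae^{-\ell}.$$

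The first term on the right is at most $3\,\mathbb E_\nu(1-\sqrt\omega)^2\le3\,\mathrm{KL}(\nu\|\nu')$. By Lemma C.1 and part (i), its average over the records is at most

$$\frac{24}{(mb)^2}\big(3\,\mathbb EPW_l+2kR^2e^{-\ell}\big).$$

Finally, $PW_l\le6k2^{-l}V^2$, and $48kR^2\le(mb)^2$ by (8). $\square$

**Proof of Lemma 2.** By (4) and $\tau<V$, we have $R\le m\tau$ and $V\le\sqrt m\,\tau$. Thus all remainders below have the form $(kn)^{\mathcal O(1)}e^{-\ell}$. We denote any such quantity by $\varepsilon_0$.

There are at most $2k$ sweeps. So, except with probability $\varepsilon_0$, all of the following hold:

- every averaged client noise is at most $\tau/8$ in absolute value;
- every $|b\Lambda|$ is at most $\tau/2$;
- every noise added to an answer is at most $\tau$ in absolute value.

Call this event $\mathcal E$.

*Step 1: the algorithm rarely aborts.* Consider the potential

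$$\Phi:=\sum_{l=0}^J2^l\hat P_lH(h_l).$$

Each update preserves the identity $\sum_l2^lh_l\equiv0$. Hence

$$\Phi=\sum_l2^l\big[\hat P_lH(h_l)-Ph_l\big].$$

We apply Lemma C.2(ii) to the final functions $h_l$, with $A=k\eta R$, and obtain

$$\mathbb E\Phi\le\frac{432(J+1)kV^2}{(mb)^2}+\varepsilon_0. \tag{9}$$

For a lower bound, let $\bar e_l=\hat P_l[w(h_l)q]$ be the noiseless value of $e_l$. Since $H'=w$ is $1$-Lipschitz, a firing on edge $l$ increases $\Phi$ by at least

$$2^l\Big[\eta\varsigma(\bar e_l-\bar e_{l+1})-\frac{\eta^2}2\hat P_lq^2-\frac{\eta^2}4\hat P_{l+1}q^2\Big].$$

On $\mathcal E$, a firing implies $\varsigma(\bar e_l-\bar e_{l+1})\ge\tau$. Off $\mathcal E$, this quantity is at least $-4R$.

Apply Lemma C.2(i) to the sum of $q^2$ over the firings on edge $l$. Its expected empirical mean, at either adjacent level, is at most $2V^2\mathbb EU_l+kR^2e^{-\ell}$. Since $\Phi$ starts at zero,

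$$\mathbb E\Phi\ge\Big(\eta\tau-\frac32\eta^2V^2\Big)\mathbb EU-\varepsilon_0=\frac{\tau^2}{6V^2}\,\mathbb EU-\varepsilon_0. \tag{10}$$

Combining (4), (9) and (10), for large $c_0$ we get

$$\Pr[\text{abort}]\le\frac{\mathbb EU}k\le\frac{10368(J+1)\ell^2V^4}{m^2\tau^4}+\varepsilon_0\le\frac\beta2.$$

*Step 2: the top level is accurate.* Consider an auxiliary run with the same random variables, in which the tests on edge $J-1$ are ignored. Its queries are independent of level $J$. By Bernstein's inequality, they all satisfy $|\hat P_Jq-Pq|\le\tau$, except with probability $\varepsilon_0$.

Since $2^{J-1}\ge k$, any firing on edge $J-1$ aborts the real run. So the two runs coincide whenever the real run does not abort.

*Step 3: the answers are accurate.* An answer is given only when no test fires. On $\mathcal E$, this implies $|e_l-e_{l+1}|\le2.5\tau$ for every $l<J$. Thus, with probability at least $1-\beta$, every answer satisfies

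$$|a-Pq|\le\tau+2.5J\tau+\tau/8+\tau\le3(J+1)\tau.\qquad\square$$

**Lemma C.3.** *Let $N\ge\lceil\log_2(kd)\rceil+2$. One instance of Algorithm 1, with $kd$ scalar queries, answers $k$ adaptive $\mathbb R^d$-valued queries with $\|Q\|\le R$. With probability at least $1-2\beta$, every query that precedes the first one with $P\|Q\|^2>V^2$ is answered with Euclidean error*

$$\tilde{\mathcal O}\Big(\frac V{\sqrt{\beta n}}+R\sqrt{kd}\,\kappa\Big).$$

*Proof.* Let $\ell=c_0\log(kdn/\beta)$. After receiving $Q$, draw a uniformly random orthonormal basis $u_1,\dots,u_d$. Let $q_i(z)$ be $\langle u_i,Q(z)\rangle$ truncated to absolute value $\|Q(z)\|\sqrt{2\ell/d}$. Ask $q_1,\dots,q_d$, receive $a_1,\dots,a_d$, and return $\sum_ia_iu_i$.

The scalar queries have parameters $R\sqrt{2\ell/d}$ and $V\sqrt{2\ell/d}$. So Lemma 2 bounds $\|\sum_i(a_i-Pq_i)u_i\|$ by the stated quantity.

For fixed $z$ and $i$, concentration on the sphere shows that truncation occurs with probability at most $2e^{-\ell}$. Hence, when $P\|Q\|^2\le V^2$,

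$$\mathbb E\Big\|\sum_i(Pq_i)u_i-PQ\Big\|\le2de^{-\ell}V.$$

By Markov's inequality and a union bound, this bias is at most $V/\sqrt n$ for all such queries, except with probability $\beta$. $\square$

**Lemma C.4.** *Let $N\ge c_1\log^2(2nd)$, $n^{-1/2}\le\gamma<1$ and $0<C\le1/\gamma$. In the setting of Definition 3, with probability at least $1-2\cdot10^{-4}$, ReCliP estimates $Pg(x^t;\cdot)$ with error*

$$\tilde{\mathcal O}\big(n^{-1/2}+\kappa\sqrt{dC/\gamma}\big)$$

*for as long as the moment bound holds.*

*Proof.* There are at most $K=\lfloor\log_2T\rfloor+2$ classes. Give each class $\lfloor N/K\rfloor$ records of every client, and an instance of Lemma C.3 with $\beta=10^{-4}/K$. The other instances use independent records. From the viewpoint of one instance, they are therefore part of the rule that chooses its queries.

Clipping is non-expansive. So the queries (3) of class $j$ number at most $k_j=\lfloor T/2^j\rfloor$, and satisfy

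$$P\|Q^t\|^2\le4,\qquad\|Q^t\|\le R_j:=\min\{2C,\,2^j\gamma\}.$$

Hence $k_jR_j^2\le2CT\gamma\le4C/\gamma$. The single query at time $0$ has squared range $C^2\le C/\gamma$.

Now apply Lemma C.3 to each class. The estimate at time $t$ is a sum of at most $K$ answers, whose targets telescope to $Pg(x^t;\cdot)$. $\square$

## D Proof for ReCliP without DP noise

**Proof of Theorem 3.** Treat the records as one client with $\rho=\infty$. Use half of them for $g$ and half for $r$. If $n$ is too small for Lemma C.4, the claimed bound exceeds $1$ and is trivial.

*Estimating from fresh records.* A vector with second moment at most $V^2$ has a mean that can be estimated within $\gamma'$, with failure probability $\beta'$, from $\mathcal O((V/\gamma')^2\log(1/\beta'))$ fresh records. If $V\le\gamma'$, return zero. Otherwise, use the median of means (Nemirovski and Yudin, 1983) as follows.

Form $\mathcal O(\log(1/\beta'))$ group means, each within $\gamma'/3$ of the truth with probability $0.9$. Return one that lies within $2\gamma'/3$ of more than half of them. We take $\gamma'=\gamma/(2K)$ and $\beta'=10^{-4}/T$, with $K$ as in Lemma C.4. Summing along the tree then estimates every $Pr(x^t;\cdot)$ within $\gamma/2$.

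*The case $d\le n$.* Take $C=1/(\gamma d^{1/3})$. The map $\mathrm{Id}-\mathrm{clip}_C$ is non-expansive. So, at a time of class $j$,

$$\|r(x^t;z)-r(x^{t^-};z)\|\le2^j\gamma.$$

This difference vanishes unless one of the two gradients has norm above $C$, which has probability at most $2/C^2$. Also $\|r\|\le\|\nabla f\|$. Its second moment is therefore at most

$$\min\big\{4,\ 2(2^j\gamma/C)^2\big\}\le3\cdot2^j\gamma/C.$$

There are at most $T/2^j$ such times. Including time $0$, the residual needs

$$\tilde{\mathcal O}\Big(\frac1{\gamma^2}+\sum_j\frac T{2^j}\cdot\frac{2^j\gamma}{C\gamma^2}\Big)=\tilde{\mathcal O}\Big(\frac1{C\gamma^3}\Big)=\tilde{\mathcal O}\Big(\frac{d^{1/3}}{\gamma^2}\Big)$$

fresh records.

By Lemma C.4, the clipped part has error $\tilde{\mathcal O}(n^{-1/2}+d^{1/3}/(n\gamma))$. Choose $\gamma$ to be $d^{1/6}n^{-1/2}$ times a sufficiently large polylogarithmic factor. Then this error is at most $\gamma/2$, and the residual uses at most $n/2$ records. The total failure probability is at most $3\cdot10^{-4}$.

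*The case $d>n$.* Take $C=0$, so that $g=0$. The second moments are at most $\min\{4,(2^j\gamma)^2\}\le2^{j+1}\gamma$. The same count gives $\tilde{\mathcal O}(\gamma^{-3})$ records, which is the known single-pass bound.

In both cases, the claim about the learning error follows from Lemma 1. $\square$

## E Proof for ReCliP

**Proof of Theorem 4.** Let $\rho=\epsilon^2/(9\log(1/\delta))$ and $C=1/\gamma$.

*Privacy.* Each record belongs to at most one block of one instance of Algorithm 1. The client truncates every query to $[-R,R]$ and takes part in at most $2k$ sweeps of that instance. Neither restriction affects an honest run.

Given the server's messages, the value $w(h_l(z))q(z)\in[-2R,2R]$ depends only on $z$. So the client's message in one sweep has sensitivity at most $4R/N_0$, and it is $\rho/(2k)$-zCDP. By Fact 1, the protocol is $\rho$-zCDP. Since $\rho+2\sqrt{\rho\log(1/\delta)}\le\epsilon$, it is $(\epsilon,\delta)$-LDP.

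*Utility.* We have

$$\|r\|=(\|\nabla f\|-C)_+\le\frac{\|\nabla f\|^2}{4C}.$$

So discarding the residual causes a bias of at most $\gamma/4$ wherever the moment bound holds. By Lemma C.4,

$$\|v^t-\nabla F(x^t)\|\le\frac\gamma4+\tilde{\mathcal O}\Big(\frac1{\sqrt n}+\frac{\kappa\sqrt d}\gamma\Big).$$

Choose $\gamma$ to be $(\kappa\sqrt d)^{1/2}$ times a sufficiently large polylogarithmic factor. Since $\kappa\ge1/n$, the right side is then at most $\gamma$, so the estimator is $\gamma$-accurate.

Finally, $\kappa\sqrt d\le4\alpha\sqrt{\log(1/\delta)}$, and Lemma 1 completes the proof. $\square$
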